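# The Price of Staleness Is Basis Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous pipeline delivers each gradient $\tau$ steps late. For an $L$-smooth nonconvex loss with initial gap $\Delta$, this adds order $\tau L\Delta/\varepsilon^2$ steps to the search for an $\varepsilon$-stationary point. Jung, Shin and Lee (2026) attributed the damage to misalignment between the Hessian eigenbasis and the optimizer's coordinates. Their bound, however, remains large even when the Hessian is diagonal.

We prove that delay needs to multiply only the misalignment. If every Hessian is within $\delta$ of a diagonal matrix in operator norm, then
$$\tilde O\Big(\frac{\delta\Delta}{\varepsilon^2}\Big(\tau+\frac{\sigma^2}{\varepsilon^2}+(L/\delta)^{2/3}\Big)\Big)$$
steps suffice, where $\sigma^2$ is the gradient variance. The delay and noise terms are minimax optimal up to logarithms, and both improve on the classical rate by the factor $L/\delta$. The diagonal curvature may change sign and vary arbitrarily fast.

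For $\delta$-weakly convex losses, the basis need not be known. If it lies in a given family $\mathcal Q$, such as a net of layerwise Kronecker rotations, the optimal rate is attainable up to $(L/\delta)^\gamma$ for any $\gamma>0$, after a one-time cost proportional to $\log|\mathcal Q|$. Without information about the basis, deterministic methods lose a factor $\sqrt{L/\delta}$.

## 1 Introduction

Large models are often split into stages that run on different devices. An asynchronous schedule keeps all the devices busy (Narayanan et al., 2019), but a gradient then returns only after $\tau$ further steps have begun. The delay $\tau$ grows with the number of stages.

Worst-case theory says that this is expensive. Delayed SGD finds an $\varepsilon$-stationary point in $O\big((\tau+1+\sigma^2/\varepsilon^2)L\Delta/\varepsilon^2\big)$ steps (Stich & Karimireddy, 2020). No method does better over all $L$-smooth losses (Arjevani et al., 2023; Zhou et al., 2025).

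Jung et al. (2026) proposed a more optimistic explanation. In their experiments, delay does little harm when the Hessian eigenbasis agrees with the optimizer's coordinates, and rotating the coordinates recovers most of the lost speed. They support this with an upper bound for Adam in which $\tau$ multiplies a constant corresponding to $\sum_{i,j}|\nabla^2_{ij}f|$. That sum includes the diagonal and is never smaller than $\|\nabla^2f\|$. The bound therefore charges the delay for all of the curvature, even under perfect alignment. It leaves open whether alignment removes this charge, and whether the benefit survives when the basis must be found from stale gradients.

We answer both questions in terms of oracle complexity. Let $\delta$ bound the distance of the Hessians from the diagonal matrices, and put
$$\kappa=L/\delta,\qquad N=\delta\Delta/\varepsilon^2 .$$

| Setting | Steps | Source |
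|---|---|---|
| Alignment not assumed | $\Theta\big((\tau+1+\sigma^2/\varepsilon^2)\,\kappa N\big)$ | prior work |
| Basis given | $\tilde O\big((\tau+\sigma^2/\varepsilon^2+\kappa^{2/3})\,N\big)$ | Theorem 2.4 |
| Basis given, any algorithm | $\Omega\big((\tau+1+\sigma^2/\varepsilon^2)\,N\big)$ | Theorem 2.5 |
| Weakly convex, arbitrary unknown basis, deterministic algorithm | $\Omega\big((\tau+1)\sqrt\kappa\,N\big)$ | Theorem 3.2 |
| Weakly convex, unknown basis in $\mathcal Q$ | $\tilde O\big(\kappa^\gamma(\tau+1+\sigma^2/\varepsilon^2)(N+\log\lvert\mathcal Q\rvert)\big)$ | Theorem 3.3 |

The paper makes three contributions.

- **A structural lemma.** The gradients along the main diagonal of a box determine the gradient everywhere in the box. The error depends on $\delta$ and the diameter, and not on $L$ or the dimension (Section 2.2).
- **The minimax price of delay.** Up to logarithms, the delay term is $\tau\delta\Delta/\varepsilon^2$. This holds for general nonconvex losses, and the basis may change along the trajectory (Section 2.3).
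- **Basis learning at a one-time cost.** For weakly convex losses, the basis can be learned during optimization. No eigenvalue gap is needed, nor any relation between the Hessian and the Fisher matrix (Section 3).

The two upper bounds are the main results. The lower bounds follow from published hard instances.

## 2 Quantifying the Price of Delay

### 2.1 Measure of Misalignment: Distance to the Diagonal

Norms are Euclidean for vectors and operator norms for matrices.

**Assumption 2.1** (Smooth loss and delayed oracle). The loss $f:\mathbb R^d\to\mathbb R$ is $C^2$, with $\|\nabla^2f\|\le L$ and $f(w_0)-\inf f\le\Delta$. At step $t$ the algorithm submits a point $w_t$. Conditionally on the past, the answer $g_t$ has mean $\nabla f(w_t)$ and satisfies $\mathbb E\|g_t-\nabla f(w_t)\|^2\le\sigma^2$. The point $w_t$ may depend only on $g_1,\dots,g_{t-\tau-1}$ and on internal randomness.

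A batch of $n$ queries fixed in advance thus takes $n+\tau$ steps. Our algorithms use only such batches, so they also handle stage-dependent delays bounded by $\tau$.

**Definition 2.2** (Alignment). For an orthogonal matrix $Q$, let
$$\operatorname{mis}_Q(H)=\min_{D\text{ diagonal}}\|Q^\top HQ-D\|.$$
The loss is *$\delta$-aligned with $Q$* on a set if $\operatorname{mis}_Q(\nabla^2f(w))\le\delta$ at every point $w$ of that set.

The seminorm $\operatorname{mis}_Q(H)$ vanishes exactly when $Q$ is an eigenbasis of $H$. It is at most $\|H\|$, and hence at most the $(1,1)$-norm used by Jung et al. For example, $\sum_i\phi_i(w_i)+h(w)$ is $\delta$-aligned with the identity whenever $h$ is $\delta$-smooth. Each $\phi_i''$ may oscillate throughout $[-L/2,L/2]$, so no fixed preconditioner need describe the curvature.

Throughout we take $\varepsilon^2/\Delta\le\delta\le L$, so that $\kappa,N\ge1$. Smaller misalignment, including zero, is covered by $\delta=\varepsilon^2/\Delta$. Algorithms know $L,\delta,\Delta,\sigma,\varepsilon$.

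### 2.2 Key Observation: One Line Reveals a Box

Jung et al. argue that stale gradients stay useful along straight trajectories. For aligned losses much more is true. A straight line can be queried without waiting for any answer. Afterwards, each coordinate can choose its own stopping point on the line, and the answers still predict the gradient at the resulting point. We write $\odot$ for the entrywise product.

**Lemma 2.3** (Diagonal lemma). *Let $f$ be $\delta$-aligned with the identity on the box $\{a+t\odot v:t\in[0,1]^d\}$. For every $t\in[0,1]^d$,*
$$\Big(\sum_{i=1}^d\big(\partial_if(a+t\odot v)-\partial_if(a+t_iv)\big)^2\Big)^{1/2}\le5\delta\|v\|.$$

Bounding each coordinate separately would lose a factor $\sqrt d$. The proof in Appendix A avoids this by merging the stopping points along a dyadic tree.

### 2.3 Minimax Complexity

Algorithm 1 uses the lemma to run $d$ scalar searches on shared queries. Set
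$$\ell=\lceil\log_2(4d\kappa)\rceil,\qquad\lambda=500\,\ell\delta,\qquad R=\frac{\varepsilon}{6\lambda}.$$
In an epoch that starts at $x$, the routine $\mathrm{Probe}(a,b)$ uses one batch to estimate
$$\bar g(a,b)=\int_0^1\nabla f\big(x+a+t(b-a)\big)\,dt$$
to within $\delta R$. Appendix A describes the estimator.

**Algorithm 1** (One epoch from $x$, written in the given basis).

1. Set $u=0$ and $r_i=R/\sqrt d$. Mark every coordinate active.
2. *Expansion.* Repeat the following pass.
   - Compute $p^+=\mathrm{Probe}(0,r)$ and $p^-=\mathrm{Probe}(-r,0)$.
   - For each active $i$: if $p_i^+\le-\lambda r_i$, set $u_i=r_i$; otherwise, if $p_i^-\ge\lambda r_i$, set $u_i=-r_i$; otherwise deactivate $i$.
   - If $\|u\|\ge R$, begin a new epoch from $x+u$.
   - If no coordinate is active, go to step 3. Otherwise double $r_i$ for every active $i$.
3. *Refinement.* Set $c=0$ and repeat $\lceil\log_2\kappa\rceil$ times.
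   - Put $a^k=c+(k-2)r/2$ for $0\le k\le4$, and compute $p^k=\mathrm{Probe}(a^{k-1},a^k)$ for $1\le k\le4$.
   - For each $i$, choose $k\in\{1,2,3\}$ minimizing $\max\{p_i^k,-p_i^{k+1}\}$, and set $c_i=a_i^k$.
   - Halve $r$.
4. Output $x+c$ and stop.

**Theorem 2.4.** *Let Assumption 2.1 hold. Suppose that for each $x$ we are given an orthogonal $Q(x)$ with which $f$ is $\delta$-aligned on the ball of radius $\varepsilon/\delta$ about $x$. For $\alpha\in(0,1/2]$, Algorithm 1 started at $w_0$ outputs $\hat w$ with $\|\nabla f(\hat w)\|\le\varepsilon$, with probability at least $1-\alpha$, within*
$$O\Big(\ell^2N\Big[\tau+\Big(\frac{\ell^2\sigma^2}{\varepsilon^2}+\kappa^{2/3}\Big)\log\frac{\ell N}{\alpha}\Big]\Big)$$
*steps. Taking $\alpha$ to be a small multiple of $1/(\kappa N)$ gives $\mathbb E\|\nabla f(\hat w)\|\le2\varepsilon$.*

**Theorem 2.5.** *Let $N$ exceed a universal constant. Consider any randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$ on all losses that satisfy Assumption 2.1 and are $\delta$-aligned with the identity on $\mathbb R^d$. In some dimension polynomial in $N$, $\tau$ and $\sigma/\varepsilon$, it needs*
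$$\Omega\big((\tau+1+\sigma^2/\varepsilon^2)N\big)$$
*steps. This remains true if $\nabla^2f\succeq-\delta I$ is also promised.*

Appendices A and B contain the proofs.

Together the theorems identify the delay term as $\tilde\Theta(\tau\delta\Delta/\varepsilon^2)$. Diagonal curvature enters it only through logarithms. For a perfectly aligned loss it is $\tilde O(\tau)$, so the whole run pays for only polylogarithmically many traversals of the pipeline.

The basis needs to be valid only near the current point. Theorem 2.4 therefore permits slowly turning eigenvectors together with rapidly changing eigenvalues. SOAP (Vyas et al., 2024) and basis rotation are designed for this situation, since they refresh the basis rarely and the coordinate scales at every step.

**Remark.** The full bound is tight up to logarithms whenever $\tau+\sigma^2/\varepsilon^2\ge\kappa^{2/3}$. We do not know the best exponent in the remaining term, which involves neither delay nor noise. Some power of $\kappa$ is to be expected: for univariate functions with Lipschitz derivative, gradient-only methods need $\Omega(\sqrt{L\Delta}/\varepsilon)$ queries (Chewi et al., 2023). Alignment also reduces the noise term in the same proportion as the delay term. It therefore controls the number of extra steps caused by delay, and need not reduce their ratio to the undelayed running time.

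## 3 Paying for an Unknown Basis

In practice the basis is not supplied. We study this problem when negative curvature is no larger than the misalignment.

**Assumption 3.1** (Weak convexity and hidden alignment). We have $\nabla^2f\succeq-\delta I$, and $f$ is $\delta$-aligned on $\mathbb R^d$ with a fixed unknown orthogonal matrix $Q^\star$.

This holds if $\nabla^2f(w)=Q^\star D(w)Q^{\star\top}+E(w)$, where $D(w)\succeq0$ is diagonal and $\|E(w)\|\le\delta$. An example is a Gauss–Newton term with a fixed eigenbasis and arbitrary varying eigenvalues, plus a bounded indefinite remainder.

### 3.1 Necessity of Basis Information

The existence of a good basis is not enough.

**Theorem 3.2.** *Let $\sigma=0$ and let $N$ exceed a universal constant. In a dimension $d=O((\tau+1)\sqrt\kappa N)$, every deterministic algorithm that finds an $\varepsilon$-stationary point under Assumptions 2.1 and 3.1 needs $\Omega((\tau+1)\sqrt\kappa N)$ steps.*

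Appendix B contains the proof.

### 3.2 Basis Learning

The factor $\sqrt\kappa$ can be removed almost entirely once the basis is restricted to a known family.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold, with $Q^\star$ in a known finite set $\mathcal Q$. For every $\gamma\in(0,1]$ and $\alpha\in(0,1/2]$, there is an algorithm that finds an $\varepsilon$-stationary point with probability at least $1-\alpha$ within*
$$\tilde O\Big(\kappa^\gamma\Big(\tau+1+\frac{\sigma^2}{\varepsilon^2}\Big)\big(N+\log|\mathcal Q|\big)\Big)$$
*steps. The hidden factor is a polynomial in $\log\big(\kappa(N+\log|\mathcal Q|)/\alpha\big)$ that depends only on $\gamma$. The algorithm is deterministic when $\sigma=0$.*

Appendix C contains the proof. A hierarchy of Moreau envelopes reduces the task to strongly convex problems of modest condition number. In each of them, the algorithm queries a few points along the gradient ray. Every candidate basis can turn these same answers into a proposed next point. The algorithm follows the median proposal, and a failure lets it discard half of the candidates for the rest of the run at that level.

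Once $N\ge\log|\mathcal Q|$, the bound matches Theorem 2.5 up to $\kappa^\gamma$ and logarithms, for all delays and noise levels.

**Corollary 3.4** (Kronecker rotations). *Suppose the parameters form matrices of sizes $m_j\times n_j$, and $Q^\star$ is block diagonal with blocks $V_j\otimes U_j$ for unknown orthogonal $U_j,V_j$. Then Theorem 3.3 holds with $\log|\mathcal Q|$ replaced by $\log(12\kappa)\sum_j(m_j^2+n_j^2)$.*

This is the family of bilateral rotations of Jung et al. For fixed $L$ and $\delta$, the cost of learning the rotation is of lower order as $\varepsilon\to0$.

**Remark.** These bounds count oracle steps. Algorithm 1 needs only $\tilde O(d)$ arithmetic per gradient, apart from applying the rotation. The algorithm of Theorem 3.3 enumerates $\mathcal Q$, so Corollary 3.4 does not give a computationally efficient method.

## 4 Related Works

**Delayed Optimization.** Arjevani et al. (2020) and Stich and Karimireddy (2020) showed that delay need not multiply the noise term of SGD. Tyurin and Richtárik (2023) obtained optimal time complexities for heterogeneous workers. Recent work treats PipeDream (Ilin & Richtárik, 2026), one-step pipeline delay (Zmushko et al., 2026), adaptive methods (Gratton & Toint, 2026), and non-Euclidean updates (Sadiev et al., 2026; Sokolov et al., 2026). We know of no earlier bound in which delay multiplies only off-diagonal curvature.

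**Alignment and Weak Coupling.** The link between staleness and alignment is due to Jung et al. (2026), who build on the analysis of Adam by Xie et al. (2024). Proximal methods avoid paying for a separable term when that term is known explicitly (Nesterov, 2013). Zindari et al. (2025) obtain communication bounds governed by weak coupling, using local oracles for each player. Our algorithms see only gradients of the whole loss, and we assume no decomposition of it. The doubling step of Algorithm 1 resembles Rprop (Riedmiller & Braun, 1993). Its refinement is related to bracketing and trapping in low dimension (Bubeck & Mikulincer, 2020; Chewi et al., 2023).

**Learning the Geometry.** Kunstner et al. (2023) use failed steps to rule out diagonal preconditioners. Kelner et al. (2022) give a recursive method for sums of well-conditioned functions on unknown orthogonal subspaces. In our setting a single coordinate may pass through the entire range of curvatures. The proof of Theorem 3.3 uses the halving algorithm (Littlestone, 1988), recursive regularization (Allen-Zhu, 2018), and Moreau envelopes of weakly convex functions (Davis & Drusvyatskiy, 2019).

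## 5 Conclusion

In smooth nonconvex optimization, the minimax delay term is proportional to basis misalignment, up to logarithms. For weakly convex losses, nearly the same rate is attainable when the basis must be learned from a known family. These are statements about what an optimizer can achieve, and we do not claim that Adam or SOAP attains the rates. It remains open to make basis learning efficient, to extend it beyond weak convexity, and to determine the optimal replacement for $\kappa^{2/3}$.

## A Proof of Theorem 2.4

### A.1 Auxiliary Lemmas

**Proof of Lemma 2.3.** Suppose two points $y,z$ of the box agree on a set $S$ of coordinates. For every diagonal $D$, the vector $D(y-z)$ vanishes on $S$. Integrating the Hessian from $z$ to $y$ therefore gives
$$\|(\nabla f(y)-\nabla f(z))_S\|\le\delta\|y-z\|.\tag{1}$$

By continuity, we may assume that every $t_i$ is a multiple of $2^{-m}$ in $[0,1)$. For a dyadic interval $I=[p,p+2^{-k})$ of level $0\le k\le m$, let $S_I=\{i:t_i\in I\}$. Define a point $z^I$ of the box by
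$$z^I_i=\begin{cases}a_i+t_iv_i,&i\in S_I,\\a_i+pv_i,&i\notin S_I.\end{cases}$$
The sets $S_I$ of level $k$ partition the coordinates. Let $G^k$ be the vector that agrees with $\nabla f(z^I)$ on each of them. Then $G^0=\nabla f(a+t\odot v)$ and $G_i^m=\partial_if(a+t_iv)$.

Let $I$ have level $k\ge1$ and parent $I'$. The points $z^I$ and $z^{I'}$ agree on $S_I$. In every other coordinate, both use a parameter in $I'$, so $\|z^I-z^{I'}\|\le2^{1-k}\|v\|$. Applying (1) to the $2^k$ intervals of level $k$ and summing squares gives
$$\|G^k-G^{k-1}\|\le2^{k/2}\,2^{1-k}\,\delta\|v\|.$$
The lemma follows because $\sum_{k\ge1}2^{1-k/2}=2/(\sqrt2-1)<5$. ∎

For a finite list of points, let $\operatorname{med}$ be a listed point that minimizes the radius of the smallest ball about it containing more than half of the list. The next fact is standard (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016).

**Lemma A.1.** *If more than half of the points lie within $r$ of $z$, then $\|\operatorname{med}-z\|\le3r$.*

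*Proof.* Each of those points has radius at most $2r$. Hence the ball of radius $2r$ about $\operatorname{med}$ contains more than half of the list, and so contains one of those points. ∎

### A.2 Proof of the Theorem

**Size of an epoch.** At the start of each pass, $\|u\|<R$, and each $r_i$ equals either $R/\sqrt d$ or $2|u_i|$. Thus $\|r\|\le3R\le\varepsilon/\delta$. All probed segments have length at most $3R$ and lie in the ball where alignment holds.

If pass $k+1$ takes place, some coordinate had $|u_i|=2^{k-1}R/\sqrt d<R$ after pass $k$. There are therefore at most $2+\frac12\log_2d$ passes. Including refinement, an epoch uses at most $4\ell$ probes. We cap the run at $\lfloor72\lambda\Delta/\varepsilon^2\rfloor+1=O(\ell N)$ epochs, and output the current point if they are exhausted.

**The probes.** Split the segment into $n$ equal pieces. Query one independent uniform point in each, and average the answers. The result is unbiased for $\bar g(a,b)$, with mean squared error at most
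$$\frac{\sigma^2}{n}+\frac{9L^2R^2}{n^3}.$$
For $n=\lceil72\sigma^2/(\delta R)^2+9\kappa^{2/3}\rceil$, this is at most $(\delta R)^2/36$. The error is then at most $\delta R/3$ with probability at least $3/4$.

The routine $\mathrm{Probe}$ returns the median of $O(\log(\ell N/\alpha))$ independent copies, all submitted in one batch. By Hoeffding's inequality, Lemma A.1 and a union bound, all probes have error at most $\delta R$ with probability at least $1-\alpha$. Since $\delta R=\varepsilon/(3000\ell)$, the number of steps is as claimed. We now assume that all probes are accurate.

**A separable model.** Fix an epoch, and let $\bar r$ be the value of $r$ in its last expansion pass. All probes of the epoch lie in $x+X$, where $X=\prod_i[-\bar r_i,\bar r_i]$. For the analysis only, define
$$\phi_i(0)=0,\qquad\phi_i'(s)=\partial_if\big(x+(s/\bar r_i)\,\bar r\big).$$
Lemma 2.3 with $a=x-\bar r$ and $v=2\bar r$ gives
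$$\big\|\nabla f(x+z)-(\phi_i'(z_i))_{i}\big\|\le30\delta R\qquad\text{for all }z\in X.\tag{2}$$
This is a deterministic inequality, so the dependence of $\bar r$ on the samples causes no difficulty.

Write $\phi_i[s,s']=(\phi_i(s')-\phi_i(s))/(s'-s)$. Integrating (2) shows that $\bar g(a,b)$ is within $30\delta R$ of the slope vector $(\phi_i[a_i,b_i])_i$. Each probe is thus within $31\delta R$ of its slope vector. Let $E_i$ be the sum, over all probes of the epoch, of the absolute differences between probe and slope in coordinate $i$. Then
$$\|E\|\le4\ell\cdot31\delta R\le\lambda R/4.\tag{3}$$

**Epochs that move.** The rule that sets $u_i$ guarantees $\phi_i(u_i)\le-\lambda u_i^2+E_i|u_i|$. By (2) and (3),
$$f(x+u)-f(x)\le-\lambda\|u\|^2+(\|E\|+30\delta R)\|u\|\le-\lambda\|u\|^2+\tfrac12\lambda R\|u\|.$$
If $\|u\|\ge R$, the loss falls by at least $\lambda R^2/2=\varepsilon^2/(72\lambda)$. Some epoch within the cap must therefore reach refinement.

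**The final epoch.** During refinement, define
$$\psi_i=\max\big\{\phi_i[c_i-r_i,c_i],\ -\phi_i[c_i,c_i+r_i],\ 0\big\}.$$
When coordinate $i$ was deactivated, we had $p_i^-<\lambda\bar r_i$ and $-p_i^+<\lambda\bar r_i$. So initially $\psi_i$ is at most $\lambda\bar r_i$ plus the errors of those two probes in coordinate $i$.

In one refinement step, let $s_1,\dots,s_4$ be the slopes of $\phi_i$ on the four subintervals. They satisfy $s_1+s_2\le2\psi_i$ and $s_3+s_4\ge-2\psi_i$. Some $k$ has $\max\{s_k,-s_{k+1}\}\le\psi_i$:

- if $s_2>\psi_i$, take $k=1$;
- if $s_3<-\psi_i$, take $k=3$;
- otherwise take $k=2$.

The algorithm minimizes the estimated version of this maximum. Hence $\psi_i$ increases by at most twice the largest of the four errors in coordinate $i$. At the end, $\psi_i\le\lambda\bar r_i+2E_i$, and so $\|\psi\|\le\frac72\lambda R$.

The final radii satisfy $L\|r\|\le3\delta R$. Thus $\nabla f(x+c)$ is within $3\delta R$ of both $\bar g(c-r,c)$ and $\bar g(c,c+r)$, and within $33\delta R$ of both slope vectors. The left slopes bound its positive part, and the right slopes bound its negative part. Each part has norm at most $\|\psi\|+33\delta R$, so
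$$\|\nabla f(x+c)\|\le\sqrt2\big(\tfrac72\lambda R+33\delta R\big)\le6\lambda R=\varepsilon.$$

**Expectation.** On every outcome, $\|\hat w-w_0\|=O(\ell NR)$. Also $\|\nabla f(w_0)\|\le\sqrt{2L\Delta}$. Hence $\|\nabla f(\hat w)\|=O(\kappa N\varepsilon)$ always, which gives the last claim. ∎

## B Proof of the Lower Bounds

Divide the steps into consecutive blocks of length $\tau+1$. The queries in a block depend only on answers from earlier blocks. A $T$-step algorithm is therefore an algorithm with $\lceil T/(\tau+1)\rceil$ adaptive rounds.

### B.1 Proof of Theorem 2.5

We use two published results. Both concern randomized algorithms that achieve $\mathbb E\|\nabla f\|\le\varepsilon$ on $\delta$-smooth functions with gap $\Delta$, when $\delta\Delta/\varepsilon^2$ exceeds a constant. The hard functions in both are $C^\infty$.

- With exact gradients, $\Omega(\delta\Delta/\varepsilon^2)$ adaptive rounds are necessary, even with $\operatorname{poly}(d)$ queries per round. This holds once $d$ exceeds a polynomial in $\delta\Delta/\varepsilon^2$ (Zhou et al., 2025, Theorem 4 with $p=1$, after rescaling).
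- With variance $\sigma^2$, $\Omega(\delta\Delta\sigma^2/\varepsilon^4)$ queries are necessary, in a dimension polynomial in $\delta\Delta/\varepsilon^2$ and $\sigma/\varepsilon$ (Arjevani et al., 2023, Theorem 3).

A function with $\|\nabla^2f\|\le\delta$ is $L$-smooth, $\delta$-weakly convex, and $\delta$-aligned with every basis. The first result, with $d\ge\tau+1$, gives $T=\Omega((\tau+1)N)$. The second gives $T=\Omega(N\sigma^2/\varepsilon^2)$. The larger of the two bounds is at least half their sum. ∎

### B.2 Proof of Theorem 3.2

Carmon et al. (2021, equation (9), Observation 2, and Lemmas 2 and 3, with $r=1$) construct, for $0<\mu\le1$, a smooth function
$$\bar f(x)=q(x)+\mu\sum_{i=1}^m\Upsilon(x_i),\qquad x\in\mathbb R^{m+1},$$
with the following properties.

1. The function $q$ is a convex quadratic with $\|\nabla^2q\|\le4$, and $|\Upsilon''|\le c_1$ for a constant $c_1\ge1$.
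2. We have $\bar f\ge0$ and $\bar f(0)\le\sqrt\mu/2+10\mu m$.
3. If $x$ is supported on the first $j-1$ coordinates, then $\nabla\bar f(x)$ is supported on the first $j$.
4. If $x_m=x_{m+1}=0$, then $\|\nabla\bar f(x)\|>\mu^{3/4}/4$.

Take $w_0=0$, and set
$$\mu=\frac1{c_1\kappa},\qquad b=\frac{20\varepsilon}{L\mu^{3/4}},\qquad m=\Big\lfloor\frac{\sqrt\kappa N}{1600\sqrt{c_1}}\Big\rfloor,\qquad f(w)=\frac{Lb^2}{5}\,\bar f(U^\top w/b),$$
where $U$ has orthonormal columns $u_1,\dots,u_{m+1}$.

The Hessian of $f$ is a fixed positive semidefinite matrix of norm at most $4L/5$, plus a matrix of norm at most $\delta/5$. So $f$ is $L$-smooth, and Assumption 3.1 holds in an eigenbasis of the fixed matrix. For $N\ge80c_1$, the initial gap is at most
$$\frac{40c_1\Delta}{N}+\frac{800\sqrt{c_1}\,m\Delta}{\sqrt\kappa N}\le\Delta.$$

Suppose the algorithm uses at most $m-1$ blocks, and regard its output as block $m$. We apply the usual resisting oracle. Once block $j$ is determined, choose $u_j$ orthogonal to the earlier columns and to all points of blocks $1,\dots,j$. At the end, choose $u_{m+1}$ orthogonal to all columns and all points. Dimension $(m+1)(\tau+2)$ suffices.

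Points of block $j$ are orthogonal to $u_j,\dots,u_{m+1}$. By property 3, their gradients depend only on $u_1,\dots,u_j$, so the construction is consistent. The output is orthogonal to $u_m$ and $u_{m+1}$. By property 4, its gradient has norm greater than $Lb\mu^{3/4}/20=\varepsilon$. ∎

## C Proof of Theorem 3.3

Let $B\ge B_0$, where $B_0$ is a sufficiently large universal constant. Call a $C^2$ function $F$ *regular* if
$$\tfrac34I\preceq\nabla^2F\preceq2BI\quad\text{and}\quad\operatorname{mis}_{Q^\star}(\nabla^2F)\le2/B^2$$
everywhere. An *$e$-oracle* for $F$ returns a vector $h(z)$ with $\|h(z)-\nabla F(z)\|\le e$. Its errors may be adversarial.

### C.1 One Ray Serves Every Basis

Let $\theta_j=1.01^j/(3B)$, and let $J=O(\log B)$ be the first index with $\theta_J\ge2$. Put $A=100\sqrt{J+1}$.

Given $y$, compute $g=h(y)$, put $z^j=y-\theta_jg$, and query $z^1,\dots,z^J$. These queries do not depend on a basis. For a candidate $Q$, express all vectors in that basis. Let $j(i)$ be the first $j\in\{1,\dots,J\}$ with $g_ih_i(z^j)\le0$, or $J$ if there is none. The *proposal* $p^Q$ is the point with coordinates $z_i^{j(i)}$ in the basis $Q$.

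**Lemma C.1.** *Let $F$ be regular with minimizer $y^\star$. If $\|y-y^\star\|\le2r$ and $r\ge Ae$, then $\|p^{Q^\star}-y^\star\|\le r/10$.*

*Proof.* Work in the basis $Q^\star$. Since $\|g\|\le5Br$ and $\theta_J\le3$, every queried point $z$, including $y$, satisfies $\|z-y^\star\|\le20Br$.

The average Hessian on $[y^\star,z]$ is within $2/B^2$ of a diagonal matrix $D(z)$, whose diagonal entries must lie in $[1/2,3B]$. Therefore
$$h(z)=D(z)\big(z-y^\star+b(z)\big),\qquad\|b(z)\|\le2(40r/B+e).\tag{4}$$
Let $\beta_i$ be the maximum of $|b_i(z)|$ over the $J+1$ queried points. Then $\|\beta\|\le2\sqrt{J+1}\,(40r/B+e)$.

Suppose $g_i>0$. We have $\theta_0\le1/D_{ii}(y)\le\theta_J$, so (4) at $y$ gives
$$z_i^0\ge y_i^\star-\beta_i,\qquad z_i^J\le y_i^\star+\beta_i.$$
By (4) at $z^j$, the inequality $h_i(z^j)>0$ implies $z_i^j\ge y_i^\star-\beta_i$. Likewise, $h_i(z^j)\le0$ implies $z_i^j\le y_i^\star+\beta_i$. Hence in all cases $j=j(i)$ satisfies
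$$z_i^{j-1}\ge y_i^\star-\beta_i,\qquad z_i^j\le y_i^\star+\beta_i.$$
Since $z_i^j=z_i^{j-1}-0.01(y_i-z_i^{j-1})$, it follows that
$$|p_i^{Q^\star}-y_i^\star|\le0.01|y_i-y_i^\star|+2\beta_i.$$
The case $g_i<0$ is symmetric. If $g_i=0$, the same bound follows directly from (4). Consequently, for $B\ge B_0$,
$$\|p^{Q^\star}-y^\star\|\le0.02r+\frac{160\sqrt{J+1}}{B}r+0.04r\le\frac r{10}.\qquad∎$$

### C.2 Solving or Halving

Put $q=\lceil\log_2(2B)\rceil$ and $A'=6(q+1)A$. We take $B_0$ large enough that $2A'\le B$.

**Lemma C.2.** *Suppose we are given an $e$-oracle for a regular $F$, a point $x$ within $\rho$ of its minimizer, and a finite set $\mathcal V\ni Q^\star$. Let $\Lambda=\log(B(2+\rho/e))$. There is a deterministic procedure with the following properties.*

1. *It returns $y$ with $\|\nabla F(y)\|\le A'e$.*
2. *It shrinks $\mathcal V$ some number $\nu\ge0$ of times. Each time it removes at least half of $\mathcal V$ and retains $Q^\star$.*
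3. *It makes $O(\Lambda^3(1+B\nu))$ queries, all within $B^2(\rho+e)$ of $x$.*

*Proof.* The procedure repeats attempts until one succeeds.

**An attempt.** Set $F_0=F$, $c_0=x$, $e_a=2^{-a}e$, and $r_0=\rho+4Ae$. For $a\ge1$, once $c_a$ is known, define
$$F_a=\tfrac12\big(F_{a-1}+\tfrac12\|\cdot-c_a\|^2\big).$$
Each $F_a$ is regular, and the oracle for $F$ gives an $e_a$-oracle for $F_a$. Also $\nabla^2F_q\preceq2I$. Let $y_a^\star$ minimize $F_a$.

For $a=0,\dots,q$, start from $y=c_a$ and $r=r_0$. While $r\ge Ae_a$, do the following.

- Form the proposals for $F_a$ at $y$.
- Replace $y$ by the projection of $\operatorname{med}(p^Q:Q\in\mathcal V)$ onto the ball of radius $r$ about $y$.
- Halve $r$.

Call the resulting point $c_{a+1}$. The attempt succeeds if the oracle for $F$ gives $\|h(c_{q+1})\|\le(6q+5)Ae$. In that case we return $c_{q+1}$, which satisfies property 1.

**After a failure.** For each $a$, compute $\hat y_a$ with $\|\hat y_a-y_a^\star\|\le2e_a$. To do so, run inexact gradient descent on $F_a$ from $x$ with step $1/(2B)$. Each step multiplies the distance to $y_a^\star$ by at most $1-3/(8B)$ and adds at most $e_a/(2B)$. The accumulated error is at most $4e_a/3$, so the required accuracy is reached.

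Say that a state $(a,y,r)$ of the failed attempt was *on track* if $\|y-\hat y_a\|\le r$. The initial state was on track. If phase $a$ ended on track, then
$$\|c_{a+1}-y_a^\star\|\le2Ae_a.\tag{5}$$
For $a<q$, the inequalities $F_{a+1}(y_{a+1}^\star)\le F_{a+1}(y_a^\star)$ and $F_a(y_a^\star)\le F_a(y_{a+1}^\star)$ give
$$\|c_{a+1}-y_{a+1}^\star\|\le\|c_{a+1}-y_a^\star\|.\tag{6}$$
So the next phase then began on track.

Suppose that every state was on track. By (5) and (6), $\|c_{a+1}-c_a\|\le6Ae_a$ for $a\ge1$, and hence $\|c_{q+1}-c_a\|\le12Ae_a$. The identity
$$\nabla F(y)=2^q\nabla F_q(y)-\sum_{a=1}^q2^{a-1}(y-c_a)$$
then gives $\|\nabla F(c_{q+1})\|\le(4+6q)Ae$. The attempt would have succeeded, a contradiction.

Some update therefore led from an on-track state $(a,y,r)$ to a state that was not on track. We can identify it from the stored iterates. Since $\hat y_a$ lay in the ball onto which we projected, the median itself was farther than $r/2$ from $\hat y_a$. By Lemma A.1, at most half of the proposals were within $r/6$ of $\hat y_a$. Retain exactly the candidates that made those proposals.

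At that state, $\|y-y_a^\star\|\le r+2e_a\le2r$. Lemma C.1 gives
$$\|p^{Q^\star}-\hat y_a\|\le r/10+2e_a\le r/6,$$
so $Q^\star$ is retained. This proves property 2 and shows that the procedure terminates.

**Cost and location.** The projections keep all iterates and centers of an attempt within $2(q+1)r_0$ of $x$. At such points, $\nabla F_a$ is a convex combination of $\nabla F$ and the displacements from $c_1,\dots,c_a$, so its norm is $O(Bqr_0)$. All ray queries, all minimizers $y_a^\star$, and all gradient descent iterates therefore lie within $O(Bqr_0)$ of $x$. This is at most $B^2(\rho+e)$ for $B\ge B_0$.

An attempt uses $O(q\Lambda J)=O(\Lambda^3)$ queries. The gradient descent runs after a failure use $O(qB\Lambda)$. This proves property 3. ∎

### C.3 Envelopes Preserve Alignment

For $s>0$, let $M_sf(x)=\min_y\{f(y)+\|y-x\|^2/(2s)\}$, and let $M_0f=f$.

**Lemma C.3.** *Under Assumptions 2.1 and 3.1, if $0<s\le1/(8\delta)$, then $M_sf$ is $C^2$, is $2\delta$-aligned with $Q^\star$, and satisfies $-2\delta I\preceq\nabla^2M_sf\preceq I/s$.*

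*Proof.* The map $y\mapsto y+s\nabla f(y)$ is a $C^1$ diffeomorphism, because it is the gradient of a smooth strongly convex function. Its inverse sends $x$ to the minimizing $y$, and $\nabla M_sf(x)=\nabla f(y)$. Hence
$$\nabla^2M_sf(x)=H(I+sH)^{-1},\qquad H=\nabla^2f(y).$$
This gives the eigenvalue bounds.

In the basis $Q^\star$, choose a diagonal $D$ with $\|H-D\|\le\delta$. Then $D\succeq-2\delta I$, and
$$H(I+sH)^{-1}-D(I+sD)^{-1}=(I+sH)^{-1}(H-D)(I+sD)^{-1}.$$
The right side has norm at most $\frac87\cdot\frac43\,\delta\le2\delta$. ∎

### C.4 Proof of the Theorem

Set $B=\max\{B_0,\kappa^{\gamma/3}\}$. Let $k$ be the largest positive integer with $B^{k+2}\le\kappa$, or $0$ if there is none. Then $k\le3/\gamma$.

Put $s_0=0$ and $s_j=B^j/L$ for $1\le j\le k$, so that $\delta s_j\le B^{-2}$. Let $f_j=M_{s_j}f$. By Lemma C.3, $f_j$ is $L_j$-smooth with $L_j=L/B^j$. The choice of $k$ gives $L_k\le B^3\delta$. Define
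$$\eta_j=\frac{\varepsilon}{12\,(2A')^{k-j}},\qquad G_j=B^{4(k-j)}\sqrt{2L\Delta}.$$

**Recursive gradient routines.** A *level-$j$ call* takes a point $x$ with $\|\nabla f_j(x)\|\le G_j$ and returns $\nabla f_j(x)$ to within $\eta_j$. Assume for now that level-0 calls are available.

For $j\ge1$, put $t=s_j-s_{j-1}$ and
$$F(y)=tf_{j-1}(y)+\tfrac12\|y-x\|^2.$$
We have $tL_{j-1}\le B$ and $2\delta t\le2/B^2$, so $F$ is regular. The semigroup identity $M_tM_{s_{j-1}}=M_{s_j}$ shows that its minimizer $y^\star$ satisfies
$$\nabla f_j(x)=(x-y^\star)/t=\nabla f_{j-1}(y^\star).$$

Apply Lemma C.2 with $\rho=tG_j$ and $e=t\eta_{j-1}$, using level-$(j-1)$ calls as the oracle. These calls are admissible. Indeed, each query $z$ is within $3B^2tG_j$ of $y^\star$, so
$$\|\nabla f_{j-1}(z)\|\le G_j+3B^3G_j\le G_{j-1}.$$
Each level keeps its own candidate set. It is initialized to $\mathcal Q$ once and carried over from call to call.

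The procedure returns $y$ with $\|\nabla F(y)\|\le A't\eta_{j-1}$, and hence $\|y-y^\star\|\le\frac43A't\eta_{j-1}$. The call returns $(x-y)/t$, whose error is at most $\eta_j$. Since $\nabla F(y)/t=\nabla f_{j-1}(y)-(x-y)/t$, the point $y$ also satisfies
$$\|\nabla f_{j-1}(y)\|\le\|\nabla f_j(x)\|+2\eta_j.\tag{7}$$

**The outer loop.** Starting from $w_0$, make a level-$k$ call to obtain $g$. Stop if $\|g\|\le\varepsilon/2$. Otherwise replace $x$ by $x-g/L_k$ and repeat. Each move lowers $f_k$ by at least
$$\frac{\|g\|^2/2-\eta_k\|g\|}{L_k}\ge\frac{\varepsilon^2}{12L_k}.$$
Because $f_k\le f$ and $\inf f_k=\inf f$, the gap of $f_k$ is at most $\Delta$ throughout. There are thus at most $12B^3N$ moves. Every call is admissible, since $\|\nabla f_k(x)\|\le\sqrt{2L_k\Delta}\le G_k$.

At termination, $\|\nabla f_k(x)\|\le7\varepsilon/12$. Make one further call at each level $j=k,\dots,1$, each time replacing $x$ by the point $y$ of (7). The gradients at these points have norm at most
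$$\frac{7\varepsilon}{12}+2\sum_{j=1}^k\eta_j\le\frac{11\varepsilon}{12}.$$
So these calls are admissible too, and the last point is $\varepsilon$-stationary for $f_0=f$.

**Counting steps.** Let $n_j$ be the total number of level-$j$ calls. In every use of Lemma C.2, the parameter $\Lambda$ is at most some $\bar\Lambda=O(\log(2\kappa N))$. Each level shrinks its candidate set at most $\log_2|\mathcal Q|$ times over the entire run. Hence, for a universal constant $C$,
$$n_k\le12B^3N+2,\qquad n_{j-1}\le C\bar\Lambda^3\big(n_j+B\log_2|\mathcal Q|\big).$$
Since $k\le3/\gamma$, we obtain $n_0\le\bar n$ for a deterministic bound
$$\bar n=O_\gamma\big(\kappa^\gamma\bar\Lambda^{9/\gamma}(N+\log|\mathcal Q|)\big).$$

Implement a level-0 call as the median of $O(\log(\bar n/\alpha))$ minibatch means, each of size $1+\lfloor36\sigma^2/\eta_0^2\rfloor$. As in Appendix A, its error exceeds $\eta_0$ with conditional probability at most $\alpha/\bar n$. The call is a single batch, so it takes
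$$\tau+O\big((1+\sigma^2/\eta_0^2)\log(\bar n/\alpha)\big)$$
steps. We cap the run at $\bar n$ such calls. With probability at least $1-\alpha$, all of them are accurate and the preceding analysis applies. Finally, $\varepsilon/\eta_0=12(2A')^k$ is polylogarithmic in $\kappa$ for fixed $\gamma$. Multiplying the number of calls by their cost proves the theorem. ∎

### C.5 Proof of Corollary 3.4

By a volume argument in the space of $n\times n$ matrices, the orthogonal group has a $\theta$-net in operator norm with at most $(3/\theta)^{n^2}$ elements. Take $\theta=1/(4\kappa)$ for every factor, and let $\mathcal Q$ consist of the resulting block rotations. Then
$$\log|\mathcal Q|\le\log(12\kappa)\sum_j(m_j^2+n_j^2).$$

Some $Q\in\mathcal Q$ satisfies $\|Q-Q^\star\|\le2\theta$. Every Hessian $H$ of $f$ then satisfies
$$\operatorname{mis}_Q(H)\le\operatorname{mis}_{Q^\star}(H)+4\theta L\le2\delta.$$
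Apply Theorem 3.3 with $\min\{2\delta,L\}$ in place of $\delta$. ∎
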